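# A SHORT PROOF OF THE ERROR EXPANSION FOR CONDITIONAL GEODESIC TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When outcomes lie on a Riemannian manifold, a treatment effect at a covariate value can be measured by the logarithm of one conditional Fréchet mean at the other. Anonymous (2026) estimate this effect by an orthogonal one-step method, the GO-learner. Their main theorem splits its error into a bias, a centered sum, and a remainder controlled in mean square. Their proof expands both estimated means on an event where the noise is small and treats the complementary event separately. We give a shorter proof of the full theorem. The reported effect, including its safeguard, is a fixed bounded function of the initial error and the Newton step, so its Taylor bound holds globally. One linear identity then bounds the remainder for every realization of the final sample. The argument needs no expansion of the estimated means, no perturbation of an inverse Hessian, and no exceptional noise event. It also removes three smallness conditions from the theorem.

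## 1 INTRODUCTION

The conditional average treatment effect is a difference of two conditional means. For covariance matrices, directions, and other manifold-valued outcomes, Fréchet means can replace the means and the Riemannian logarithm can replace the difference. The result is the *conditional geodesic treatment effect*

$$\tau(x)=\mathrm{Log}_{\mu_0(x)}\mu_1(x),\qquad \mu_a(x)=\operatorname*{arg\,min}_{m\in\mathcal M}\mathbb E\{d^2(Y(a),m)\mid X=x\}.\tag{1}$$

Anonymous (2026), henceforth *the source paper*, introduced the GO-learner for this target. The learner takes one Newton step from a preliminary estimate of each mean and discards any step that ends outside a prescribed compact set. The main result, their Theorem 4, is a finite-sample linear expansion of the resulting effect estimate. Their convergence rates and confidence sets both rest on it.

Their proof follows the estimator stage by stage: first the step, then the updated means, then the logarithm between them. The last two expansions are local. The proof must therefore find an event on which they apply and no step is discarded, and then control the remainder off that event. This suggests a question:

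> *Can the estimator be linearized all at once, with a bound valid for every realization of the final sample?*

It can. Let $u$ be the pair of preliminary errors and $t$ the pair of steps, both expressed in the tangent spaces at the true means. The transported estimate is a deterministic function $F(u,t)$. This function is smooth near zero, and its derivative there depends only on $u+t$. The safeguard makes $F$ bounded, so its Taylor remainder is quadratically bounded everywhere, even where $F$ is discontinuous. It remains to find $u+t$, which can be read from the linear equation defining the step.

This note makes two **contributions**. (i) It proves the source paper's Theorem 4 by this route, without requiring the reference-point, nuisance-product, or Hessian errors to be small. (ii) It derives their inference result, Theorem 6, from the same estimates. The estimator and both theorems are due to the source paper. None of its lemmas or propositions is assumed here.

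## 2 RELATED WORK

**Causal inference and Fréchet means.** Kurisu et al. (2024) introduced geodesic average treatment effects. Zhou (2026) estimates conditional geodesic effects with forests that correct a loss function, and Miyazaki & Im (2026) develop bias-corrected inference for conditional Fréchet means. Kendall & Le (2011) connect limit theorems for Fréchet means with Newton's method. Pennec (2019) expands empirical means through the double exponential map, and Sun et al. (2025) study efficiency for manifold-valued parameters. These works treat other estimators. The only earlier proof of the present theorem that we know is the source paper's.

**The delta method and Newton steps.** The use of boundedness to turn a local Taylor expansion into a statement about moments is classical (Cramér, 1946; see also Oehlert, 1992). Pinelis & Molzon (2016) base a quantitative delta method on a local quadratic remainder bound. Lemma 3 applies these ideas to the safeguarded update. Measuring a Hessian error by its action on the computed step, as in (16), is familiar from the quasi-Newton analysis of Dennis & Moré (1974). For Euclidean one-step estimators, see van der Vaart (1998, Section 5.7).

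**Ingredients shared with the source paper.** Both proofs use the product form of the bias of augmented inverse-probability weighting (Robins et al., 1994; Kennedy, 2023), polynomial reproduction (Fan & Gijbels, 1996), a Taylor expansion of the logarithm, and a fourth moment. We compute the derivative of $F$ by restricting it to two axes, as their Lemma 7 does for the double exponential. Our inference argument is a condensed version of theirs.

## 3 PROBLEM SETUP

The observations $(X_i,A_i,Y_i)$ are i.i.d. in $[0,1]^p\times\{0,1\}\times\mathcal M$, where $\mathcal M$ is a complete Riemannian manifold of dimension $d_{\mathcal M}$. Fix an interior point $x_0$ and a neighborhood $\mathcal N_0$ of it. Put $m_a=\mu_a(x_0)$ and $V_a=T_{m_a}\mathcal M$. We write $|\cdot|$ for both tangent and operator norms, and $C$ for finite nonrandom constants independent of $n$.

Assumptions 1 through 4 list the parts of the source paper's assumptions that we use.

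**Assumption 1 (Causal identification).** *We have $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp A\mid X$. On $\mathcal N_0$, the propensities $e_a(x)=\mathbb P(A=a\mid X=x)$ lie in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$.*

Accordingly, we take the law of $Y$ given $A=a,X=x$ to be that of $Y(a)$ given $X=x$. With $\nabla$ the Levi-Civita derivative, define

$$g_a(m,x)=\mathbb E(\mathrm{Log}_mY\mid A=a,X=x),\qquad b_a(x)=g_a(m_a,x),$$

$$\mathcal H_m(y)=-\nabla_m\mathrm{Log}_my,\qquad H_a(x)=\mathbb E\{\mathcal H_{m_a}(Y)\mid A=a,X=x\},\qquad H_a=H_a(x_0).$$

The function $m\mapsto d^2(m,y)/2$ has gradient $-\mathrm{Log}_my$ and Hessian $\mathcal H_m(y)$. In particular, $H_a$ is self-adjoint.

**Assumption 2 (Regular geometry).** *The means $m_a$ are unique and belong to a compact set $\mathcal K_0\subset\operatorname{int}\mathcal K$. The set $\mathcal K$ is compact, geodesically convex, and contained in a strongly convex normal neighborhood $\mathcal U$. For $x\in\mathcal N_0$, the conditional outcome laws are supported in one compact set. For $y$ in that set and $m\in\mathcal K$, the map $\mathrm{Log}_my$ is smooth, and it and its first two covariant derivatives in $m$ are uniformly bounded. The eigenvalues of $H_a$ lie in $[\lambda,\Lambda]\subset(0,\infty)$.*

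On $\mathcal U\times\mathcal U$, the logarithm $\mathrm{Log}_zz'$ and the parallel transport $\mathsf P_{z\to z'}$ along the joining geodesic are smooth. Transport is an isometry, and $|\mathrm{Log}_zz'|=d(z,z')$.

## 4 ORTHOGONAL ESTIMATION

### 4.1 Auxiliary fits and moments

The sample is split into auxiliary blocks and a final block. From now on, $i$ indexes the final block. For each arm, the auxiliary blocks supply:

- a reference point $\widetilde m_a\in\mathcal K$;
- a propensity fit $\widehat e_a$ with values in $[\epsilon,1-\epsilon]$;
- a uniformly bounded fit $\widehat g_a(x)\in T_{\widetilde m_a}\mathcal M$ of $g_a(\widetilde m_a,x)$;
- a self-adjoint operator $\widehat H_a$ on $T_{\widetilde m_a}\mathcal M$ with eigenvalues in $[\lambda/2,2\Lambda]$.

Boundedness of the fits is a hypothesis of the source theorem. The other restrictions are built into the GO-learner (source paper, Section 4 and Appendix G.1). The orthogonal moments are

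$$\widehat\psi_{i,a}=\widehat g_a(X_i)+\frac{\mathbf 1(A_i=a)}{\widehat e_a(X_i)}\{\mathrm{Log}_{\widetilde m_a}Y_i-\widehat g_a(X_i)\}.\tag{2}$$

### 4.2 The safeguarded update

Given signed local weights $\omega_i$ with bandwidth $h_n$, set

$$\widehat\mu_a=\mathrm{Exp}_{\widetilde m_a}\Big(\widehat H_a^{-1}\sum_i\omega_i\widehat\psi_{i,a}\Big)\tag{3}$$

if this point lies in $\mathcal K$. If it does not, or if the weights cannot be formed, set $\widehat\mu_a=\widetilde m_a$. The estimate and its transported error are

$$\widehat\tau=\mathrm{Log}_{\widehat\mu_0}\widehat\mu_1,\qquad \Delta_n=\mathsf P_{\widehat\mu_0\to m_0}\widehat\tau-\tau(x_0).$$

Let $\mathcal F_n$ be generated by the auxiliary blocks, any randomization of the weights, and the final covariates. Given $\mathcal F_n$, the pairs $(A_i,Y_i)$ are independent, each with the law of $(A,Y)$ given $X=X_i$. We write $\|W\|_k=\{\mathbb E(|W|^k\mid\mathcal F_n)\}^{1/k}$.

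## 5 ERROR EXPANSION AND INFERENCE

### 5.1 The linear term

Let $\Phi(z_0,z_1)=\mathsf P_{z_0\to m_0}\mathrm{Log}_{z_0}z_1$, and let $\mathcal J:V_0\oplus V_1\to V_0$ be its differential at $(m_0,m_1)$. Set

$$L(w_0,w_1)=\mathcal J(H_0^{-1}w_0,H_1^{-1}w_1),\qquad \vartheta(x)=L(b_0(x),b_1(x)).$$

**Assumption 3 (Local smoothness).** *The functions $b_0,b_1$ have order $s_\mu>0$, and $\vartheta$ has order $s_\tau>0$. Here $f$ has order $s$ if some polynomial $\pi$ of degree at most $\lceil s\rceil-1$ satisfies $|f(x)-\pi(x)|\le C\|x-x_0\|_\infty^s$ near $x_0$. Fix an integer $\ell\ge\lceil\max(s_\mu,s_\tau)\rceil-1$.*

**Assumption 4 (Honest local weights).** *The bandwidth and weights are $\mathcal F_n$-measurable. On an event $\mathcal W_n\in\mathcal F_n$, we have $\omega_i=0$ whenever $\|X_i-x_0\|_\infty>h_n$, and*

$$\sum_i|\omega_i|\le C,\qquad \sum_i\omega_i\pi(X_i)=\pi(x_0)\quad\text{for all polynomials }\pi\text{ of degree at most }\ell.$$

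Transport the fitted objects to $V_a$ by $\mathsf P_a=\mathsf P_{\widetilde m_a\to m_a}$:

$$G_a=\mathsf P_a\widehat H_a\mathsf P_a^{-1},\qquad \psi_{i,a}=\mathsf P_a\widehat\psi_{i,a},\qquad \xi_{i,a}=\psi_{i,a}-\mathbb E(\psi_{i,a}\mid\mathcal F_n).$$

A vector written without its arm index denotes the pair, as in $\xi_i=(\xi_{i,0},\xi_{i,1})$. The bias, centered summands, and noise scale are

$$B_{\tau,n}=\sum_i\omega_i\vartheta(X_i),\qquad v_i=L\xi_i,\qquad q_n^2=\sum_i\omega_i^2.$$

### 5.2 The mean-square bound

With suprema over $\|x-x_0\|_\infty\le h_n$, the first-stage errors are

$$r_a=d(\widetilde m_a,m_a),\qquad D_a=\sup|\widehat e_a-e_a|\cdot\sup|\widehat g_a-g_a(\widetilde m_a,\cdot)|,$$

$$E_a=|G_a-H_a|,\qquad \rho_a=\Big|\sum_i\omega_iH_a(X_i)-H_a\Big|.$$

They enter the theorem through

$$\mathcal R_n=\sum_{a=0}^1\big\{D_a+r_a^2+(E_a+\rho_a)r_a+E_a(q_n+h_n^{s_\mu})\big\}.$$

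Fix $h_0>0$ such that the cube of radius $h_0$ about $x_0$ lies in $\mathcal N_0$ and the bounds of Assumption 3 hold on it. Put $\mathcal A_n^+=\mathcal W_n\cap\{h_n\le h_0\}$. The source paper works on the subevent $\mathcal A_n$ where, in addition, $r_a$ and $D_a$ are below sufficiently small constants and $E_a\le\lambda/2$.

**Theorem 1 (Joint expansion; Theorem 4 of the source paper).** *Under Assumptions 1 through 4, the estimator of Section 4 satisfies, on $\mathcal A_n^+$,*

$$\Delta_n=B_{\tau,n}+\sum_i\omega_iv_i+R_{\tau,n},\qquad \|R_{\tau,n}\|_2\le C\{\mathcal R_n+q_n^2+h_n^{2s_\mu}\},\tag{4}$$

*and*

$$\mathbb E(|\Delta_n|^2\mid\mathcal F_n)\le C\{q_n^2+h_n^{2s_\tau}+h_n^{4s_\mu}+\mathcal R_n^2\}.\tag{5}$$

*For every $\mathcal F_n$-measurable event $\mathcal A\subseteq\mathcal A_n^+$, including $\mathcal A_n$,*

$$\mathbb E|\Delta_n|^2\le C\,\mathbb E\big[\mathbf 1_{\mathcal A}\{q_n^2+h_n^{2s_\tau}+h_n^{4s_\mu}+\mathcal R_n^2\}\big]+C\,\mathbb P(\mathcal A^c).\tag{6}$$

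Appendices A and B contain the whole proof.

**Comparison with the original proof.** The table shows which parts of the source paper's argument are removed. Numbers in its middle column refer to that paper.

| Task | Source paper | This note |
|---|---|---|
| Geometry | Three expansions, (25)–(27) | Two expansions, (9) and (12) |
| Estimated means | Each expanded in normal coordinates, (34) | Not expanded |
| Hessian error | A difference of inverses and the four-term identity (31) | The step equation rearranged, (16) |
| Safeguard | Shown inactive on an event, by choosing four constants in succession | Included in the definition of $F$ |
| Large noise | A second remainder bound and a tail estimate | Covered by the same bound (17) |

The last two tasks are settled by the final paragraph of the proof of Lemma 3, which involves neither the data nor the first-stage errors.

### 5.3 Covariance estimation and confidence sets

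Write $v\otimes w$ for the operator $z\mapsto\langle w,z\rangle v$. Put $\beta_i=\omega_i^2/q_n^2$, and for vectors $W_i$ define

$$\mathrm{Cov}_\beta(W)=\sum_i\beta_iW_i\otimes W_i-\overline W\otimes\overline W,\qquad \overline W=\sum_i\beta_iW_i.$$

Let $\widetilde{\mathcal J}$ be the differential of $(z_0,z_1)\mapsto\mathsf P_{z_0\to\widetilde m_0}\mathrm{Log}_{z_0}z_1$ at $(\widetilde m_0,\widetilde m_1)$, and let $U_i=\widetilde{\mathcal J}(\widehat H_0^{-1}\widehat\psi_{i,0},\widehat H_1^{-1}\widehat\psi_{i,1})$. The normalized covariance and its estimate are

$$\Sigma_n=\sum_i\beta_i\mathbb E(v_i\otimes v_i\mid\mathcal F_n),\qquad \widehat\Sigma_n=\mathsf P_{\widetilde m_0\to\widehat\mu_0}\mathrm{Cov}_\beta(U)\,\mathsf P_{\widehat\mu_0\to\widetilde m_0}.$$

**Theorem 2 (Pointwise inference; Theorem 6 of the source paper).** *In the setting of Theorem 1, suppose that $\mathbb P(\mathcal A_n^+)\to1$, $h_n\to0$, and*

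$$q_n+\max_i\frac{|\omega_i|}{q_n}+\max_a(r_a+E_a+D_a)\to_p0,\qquad h_n^{s_\tau}+h_n^{2s_\mu}+\mathcal R_n=o_p(q_n).\tag{7}$$

*Suppose also that $\mathbb P\{\lambda_{\min}(\Sigma_n)\ge c\}\to1$ for some $c>0$. Then $\Sigma_n^\circ=\mathsf P_{\widehat\mu_0\to m_0}\widehat\Sigma_n\mathsf P_{m_0\to\widehat\mu_0}$ satisfies $|\Sigma_n^\circ-\Sigma_n|\to_p0$. For $\alpha\in(0,1)$, the ellipsoid*

$$\big\{w\in T_{\widehat\mu_0}\mathcal M:\ q_n^{-2}\langle\widehat\tau-w,\widehat\Sigma_n^{-1}(\widehat\tau-w)\rangle\le\chi^2_{d_{\mathcal M},1-\alpha}\big\}\tag{8}$$

*contains $\mathsf P_{m_0\to\widehat\mu_0}\tau(x_0)$ with probability tending to $1-\alpha$.*

The proof is in Appendix C.

## 6 CONCLUSION

The GO-learner's error expansion reduces to a global Taylor bound, the equation defining the Newton step, and a moment bound for one weighted sum in each arm. The Taylor bound is global because the safeguard keeps the estimator bounded.

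**Limitations.** Like the original proof, ours uses bounded outcomes, bounded fits, and known geometry. Removing the smallness conditions enlarges the event on which the theorem holds but does not improve its rate. We do not revisit the source paper's separate results on particular weights and first stages.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A GEOMETRY OF THE SAFEGUARDED UPDATE

For $u_a\in\mathrm{Log}_{m_a}\mathcal K$ and any $t_a\in V_a$, put $z_a=\mathrm{Exp}_{m_a}u_a$. Let $N_a(u_a,t_a)$ be the point $\mathrm{Exp}_{z_a}(\mathsf P_{m_a\to z_a}t_a)$ if it lies in $\mathcal K$, and $z_a$ otherwise. Define the nonrandom map

$$F(u,t)=\Phi\big(N_0(u_0,t_0),N_1(u_1,t_1)\big).$$

**Lemma 3 (Global linearization).** *On the entire domain of $F$,*

$$|F(u,t)-\tau(x_0)-\mathcal J(u+t)|\le C(|u|^2+|t|^2).\tag{9}$$

*Proof.* Since $m_a\in\operatorname{int}\mathcal K$, no step is discarded near the origin, and $F$ is smooth there. For small $w$,

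$$F(w,0)=F(0,w)=\Phi(\mathrm{Exp}_{m_0}w_0,\mathrm{Exp}_{m_1}w_1).$$

Hence $F(0,0)=\tau(x_0)$, and both partial differentials at the origin equal $\mathcal J$. Write $\sigma=(|u|^2+|t|^2)^{1/2}$. Taylor's theorem gives (9) on some ball $\sigma\le\delta$. By joint smoothness and compactness, the same $\delta>0$ and $C$ serve for all $(m_0,m_1)\in\mathcal K_0^2$.

Both points $N_a$ always lie in $\mathcal K$, so $|F|\le\operatorname{diam}\mathcal K$. For $\sigma>\delta$, the left side of (9) is therefore at most $C(1+\sigma)\le C(\delta^{-2}+\delta^{-1})\sigma^2$. □

## B PROOF OF THE JOINT EXPANSION

*Proof of Theorem 1.* Work on $\mathcal A_n^+$ and keep only the indices with $\omega_i\ne0$, for which $X_i\in\mathcal N_0$. By Assumptions 2 and 4 and Section 4.1, the quantities $r_a,D_a,E_a,\rho_a,|\psi_{i,a}|,|\xi_{i,a}|$ are all bounded by a constant. Set

$$u_a=\mathrm{Log}_{m_a}\widetilde m_a,\qquad t_a=G_a^{-1}\sum_i\omega_i\psi_{i,a},\qquad S_a=\sum_i\omega_i\{b_a(X_i)+\xi_{i,a}\}.$$

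Then $|u_a|=r_a$, $\widehat\mu_a=N_a(u_a,t_a)$, and $LS=B_{\tau,n}+\sum_i\omega_iv_i$. The remainder in (4) is thus

$$R_{\tau,n}=F(u,t)-\tau(x_0)-LS.\tag{10}$$

**Step 1: the equation for the step.** Taking the conditional mean of (2) gives

$$\mathbb E(\widehat\psi_{i,a}\mid\mathcal F_n)=g_a(\widetilde m_a,X_i)+\Big(1-\frac{e_a(X_i)}{\widehat e_a(X_i)}\Big)\{\widehat g_a(X_i)-g_a(\widetilde m_a,X_i)\}.\tag{11}$$

The last term has norm at most $D_a/\epsilon$.

For the first term, follow the geodesic $\gamma(s)=\mathrm{Exp}_{m_a}(su_a)$, $0\le s\le1$, which stays in $\mathcal K$. For a supported outcome $y$, the function $f(s)=\mathsf P_{\gamma(s)\to m_a}\mathrm{Log}_{\gamma(s)}y$ has $f'(0)=-\mathcal H_{m_a}(y)u_a$. Since $\dot\gamma$ is parallel, Assumption 2 gives $|f''|\le Cr_a^2$. Hence, uniformly in $y$,

$$\mathsf P_a\mathrm{Log}_{\widetilde m_a}y=\mathrm{Log}_{m_a}y-\mathcal H_{m_a}(y)u_a+O(r_a^2).\tag{12}$$

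Average (12) over the law of $Y$ given $A=a,X=X_i$, and use (11):

$$\psi_{i,a}=\xi_{i,a}+b_a(X_i)-H_a(X_i)u_a+O(D_a+r_a^2).\tag{13}$$

Summing with the weights, for which $\sum_i|\omega_i|\le C$, yields

$$G_at_a=S_a-H_au_a+\eta_a,\qquad |\eta_a|\le C(D_a+r_a^2+\rho_ar_a).\tag{14}$$

**Step 2: a bound for every realization.** Since $|G_a^{-1}|\le2/\lambda$, equation (14) implies

$$|t_a|\le C(|S_a|+r_a+|\eta_a|).\tag{15}$$

The same equation, rearranged, reads

$$H_a(u_a+t_a)-S_a=\eta_a+(H_a-G_a)t_a.\tag{16}$$

Applying $L$ to this pair of identities gives $|\mathcal J(u+t)-LS|\le C\sum_a(|\eta_a|+E_a|t_a|)$. By (10) and Lemma 3,

$$|R_{\tau,n}|\le C\sum_a\big\{r_a^2+|t_a|^2+|\eta_a|+E_a|t_a|\big\}.$$

Now substitute (15). Both $E_a$ and $|\eta_a|$ are bounded, so $E_a|\eta_a|+|\eta_a|^2\le C|\eta_a|$. With the bound on $\eta_a$ in (14), we obtain

$$|R_{\tau,n}|\le C\sum_a\big\{D_a+r_a^2+(E_a+\rho_a)r_a+E_a|S_a|+|S_a|^2\big\}.\tag{17}$$

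**Step 3: the size of $S_a$.** The risk $\frac12\mathbb E\{d^2(Y(a),m)\mid X=x_0\}$ has gradient $-g_a(m,x_0)$, by dominated convergence. It is minimized at $m_a$, so $b_a(x_0)=0$ and hence $\vartheta(x_0)=0$. The polynomials in Assumption 3 therefore vanish at $x_0$, and their weighted sums are zero by Assumption 4. Only the approximation errors remain:

$$\Big|\sum_i\omega_ib_a(X_i)\Big|\le Ch_n^{s_\mu},\qquad |B_{\tau,n}|\le Ch_n^{s_\tau}.\tag{18}$$

For the centered part, expand

$$\Big|\sum_i\omega_i\xi_{i,a}\Big|^4=\sum_{i,j,k,l}\omega_i\omega_j\omega_k\omega_l\langle\xi_{i,a},\xi_{j,a}\rangle\langle\xi_{k,a},\xi_{l,a}\rangle.$$

A term has conditional mean zero if some index occurs exactly once. In every other term the indices are equal in pairs, and each of the three pairings contributes at most $Cq_n^4$. Thus

$$\Big\|\sum_i\omega_i\xi_{i,a}\Big\|_4\le Cq_n,\qquad \|S_a\|_2\le\|S_a\|_4\le C(q_n+h_n^{s_\mu}).\tag{19}$$

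Taking conditional $L^2$ norms in (17) now proves (4). By (4), (18), and (19),

$$\|\Delta_n\|_2\le C\{h_n^{s_\tau}+q_n+\mathcal R_n+q_n^2+h_n^{2s_\mu}\}.$$

This gives (5), since $q_n\le\sum_i|\omega_i|\le C$. Finally, integrate (5) over $\mathcal A$ and use $|\Delta_n|\le2\operatorname{diam}\mathcal K$ on $\mathcal A^c$ to obtain (6). □

## C COVARIANCE CONSISTENCY AND COVERAGE

We use the following case of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Suppose each row of a triangular array consists of independent centered vectors in a fixed Euclidean space, with covariances summing to $I$ and norms at most $\varepsilon_n\to0$. Then the row sums converge in law to $N(0,I)$.

We also use that $\|W_n\|_2\to_p0$ implies $W_n\to_p0$, by conditional Markov and bounded convergence.

*Proof of Theorem 2.* Keep the notation of Appendix B. We may work on $\mathcal A_n^+\cap\{\lambda_{\min}(\Sigma_n)\ge c\}$, whose probability tends to one.

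**Step 1: covariance.** Collect all the fitted linear maps and transports into

$$\widehat Lw=\mathsf P_{\widehat\mu_0\to m_0}\mathsf P_{\widetilde m_0\to\widehat\mu_0}\widetilde{\mathcal J}(\mathsf P_0^{-1}G_0^{-1}w_0,\mathsf P_1^{-1}G_1^{-1}w_1).$$

With the bounded operator $\Omega_n=\sum_i\beta_i\mathbb E(\xi_i\otimes\xi_i\mid\mathcal F_n)$, we have exactly

$$\Sigma_n^\circ=\widehat L\,\mathrm{Cov}_\beta(\psi)\,\widehat L^*,\qquad \Sigma_n=L\,\Omega_nL^*.$$

The map $\widehat L$ is a continuous function of $(\widetilde m_0,\widetilde m_1,\widehat\mu_0,G_0,G_1)$ and equals $L$ at $(m_0,m_1,m_0,H_0,H_1)$. By (7), (14), (15), and (19), we have $d(\widehat\mu_0,m_0)\le r_0+|t_0|\to_p0$. The other four arguments converge by (7), so $\widehat L\to_pL$.

Since $b_a(x)\to0$ as $x\to x_0$, equation (13) gives $\max_i|\psi_i-\xi_i|\to_p0$. These vectors are bounded, so $\mathrm{Cov}_\beta(\psi)-\mathrm{Cov}_\beta(\xi)\to_p0$. Each entry of

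$$\sum_i\beta_i\xi_i\qquad\text{and}\qquad\sum_i\beta_i\xi_i\otimes\xi_i-\Omega_n$$

is conditionally centered, with conditional variance at most $C\sum_i\beta_i^2\le C\max_i\beta_i\to_p0$. Hence $\mathrm{Cov}_\beta(\psi)-\Omega_n\to_p0$, and $\Sigma_n^\circ-\Sigma_n\to_p0$ follows.

**Step 2: coverage.** Put $T_n=q_n^{-1}\Sigma_n^{-1/2}\sum_i\omega_iv_i$. Given $\mathcal F_n$, its summands are independent and centered, their covariances sum to $I$, and their norms are at most $\varepsilon_n=C\max_i|\omega_i|/q_n\to_p0$.

Every subsequence has a further subsequence along which, almost surely, $\varepsilon_n\to0$ and our working event eventually holds. Along it, apply the Lindeberg–Feller theorem conditionally and then use bounded convergence. This shows that $T_n$ converges in law to $N(0,I)$.

By (4), (7), and (18), we have $q_n^{-1}\Sigma_n^{-1/2}\Delta_n=T_n+o_p(1)$. Step 1 and the eigenvalue bound give $\Sigma_n^{-1/2}\Sigma_n^\circ\Sigma_n^{-1/2}\to_pI$. Thus $\Sigma_n^\circ$ is invertible with probability tending to one, and

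$$q_n^{-2}\langle\Delta_n,(\Sigma_n^\circ)^{-1}\Delta_n\rangle=|T_n|^2+o_p(1)\ \to_d\ \chi^2_{d_{\mathcal M}}.$$

Because transport is an isometry, the left side is the statistic in (8) at $w=\mathsf P_{m_0\to\widehat\mu_0}\tau(x_0)$. The limit law is continuous, so the coverage probability tends to $1-\alpha$. □
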